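# Short Convergence Proofs for Divergence-Based Adaptive Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** DRAG and its Byzantine-resilient variant BR-DRAG are federated learning rules that pull each local update toward a reference direction. Xiao, Zhu, Zhang, Ni, and Wang stated a non-convex convergence theorem for each. This paper replaces their proofs with one short estimate for local SGD and elementary facts about two unit vectors. The main observation is that, once the divergence parameter exceeds $1/4$, BR-DRAG aligns every possible upload with the trusted direction. Benign and malicious workers therefore need no separate treatment, and two of the four original assumptions can be dropped. We prove the DRAG bound on a larger parameter range than its original proof admits. We prove the BR-DRAG bound throughout its first case, and in its second case under added conditions. The printed statements cannot be proved in their entirety: one-dimensional counterexamples show that the DRAG theorem and the second BR-DRAG case need restrictions, and that the $\mathcal O(1/\sqrt T)$ rate inferred for BR-DRAG is false.

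## I. Introduction

Federated learning (FL) trains a shared model from updates that workers compute on their own data [3]. Two effects can spoil the average of these updates. Heterogeneous data make the local models drift apart [4], and Byzantine workers may upload arbitrary vectors [5].

Xiao *et al.* [1] address the first effect with DRAG and the second with BR-DRAG. Both rules are nonlinear in the uploads, and their existing analyses are long. We show that very little about the nonlinearity is needed.

### A. Related Work

DRAG and a root-dataset version of it were introduced in [2]. To our knowledge, [1] and [2] contain the only analyses of these algorithms. For DRAG, [1] splits the update into three terms and imports a drift lemma from [6]. For BR-DRAG, it separates benign from malicious workers, estimates four cross terms, and unrolls a drift recursion. It also notes qualitatively that the modification enlarges the component of an update along the reference direction.

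The root dataset comes from FLTrust [7]. The closest precedent for our BR-DRAG argument is Zeno++ [8], which rescales an upload to the length of a trusted gradient and accepts it only after an inner-product test. Its analysis uses that test in place of any honesty assumption, and it assumes bounded gradients. We borrow this viewpoint and observe that BR-DRAG passes such a test automatically.

Deriving descent from alignment is classical [9]. Error floors for biased SGD are studied in [10], whose Huber-loss example resembles two of our counterexamples. Our Lemma 1 is a variant of the usual drift bounds [6], [11], proved by a standard Grönwall-type absorption. None of these results is used as a black box.

### B. Contribution

- **DRAG.** We prove the bound of [1, Thm. 1] for all $c\le1/6$ on the whole stated stepsize range, and for all $c<1/4$ with smaller stepsizes. The proof in [1] requires $c<1/21$.
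- **BR-DRAG.** We prove an explicit bound that is independent of the attack and of the heterogeneity. It implies the first case of [1, Thm. 2] as stated. It implies the second case when $c^t\ge1/4$ and $\eta UL$ is small enough.
- **Limits.** The DRAG theorem fails for every $c\ge1/4$. The second BR-DRAG case fails for every $0<c<1/4$, and also without control of $\eta UL$. In the first case, the unspecified constant must shrink with the stepsize, as ours does.

Section II fixes the model, and Sections III and IV recall the algorithms. Section V states the results, Section VI gives the counterexamples, and Section VII concludes. The convergence proofs are in the appendices.

*Notation:* We write $\hat{\mathbf x}=\mathbf x/\|\mathbf x\|$, and $\hat{\mathbf 0}$ may be any unit vector. $\mathbb E_t$ is expectation given the history before round $t$, and $\|X\|_t=(\mathbb E_t\|X\|^2)^{1/2}$.

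## II. System Model

### A. Federated Learning Framework

A server and $M$ workers minimize $f=\frac1M\sum_{m=1}^MF_m$ over $\mathbb R^d$. In round $t$, the server draws a uniformly random set $\mathcal S^t$ of $S$ workers. Each of them runs $U$ SGD steps on $F_m$ from $\boldsymbol\theta^t$, with stepsize $\eta$, and obtains a displacement $\mathbf g_m^t$. This is modified to a vector $\mathbf v_m^t$, and

$$\boldsymbol\theta^{t+1}=\boldsymbol\theta^t+\Delta^t,\qquad \Delta^t=\frac1S\sum_{m\in\mathcal S^t}\mathbf v_m^t .$$

### B. Byzantine Attack

The workers in a subset $\mathcal A^t\subseteq\mathcal S^t$ replace $\mathbf g_m^t$ by arbitrary vectors, which may depend on everything computed so far. Put $\mathcal B^t=\mathcal S^t\setminus\mathcal A^t$ and $w^t=|\mathcal A^t|/S$.

## III. Divergence-Based Adaptive Aggregation

Given a reference direction $\mathbf r^t$ and a parameter $c\in[0,1]$, define

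$$x_m^t=\langle\hat{\mathbf g}_m^t,\hat{\mathbf r}^t\rangle,\qquad \lambda_m^t=c(1-x_m^t),\qquad \mathbf n_m^t=(1-\lambda_m^t)\hat{\mathbf g}_m^t+\lambda_m^t\hat{\mathbf r}^t. \tag{1}$$

DRAG runs without attackers and sets $\mathbf v_m^t=\|\mathbf g_m^t\|\,\mathbf n_m^t$. Its first reference $\mathbf r^0$ is an average of unmodified updates. Afterwards, $\mathbf r^t=(1-\alpha)\mathbf r^{t-1}+\alpha\Delta^{t-1}$ with $\alpha\in(0,1)$.

## IV. Byzantine-Resilient Divergence-Based Adaptive Aggregation

In BR-DRAG, $\mathbf r^t$ is the displacement of $U$ SGD steps that the server runs from $\boldsymbol\theta^t$ on a trusted root dataset, again with stepsize $\eta$. The server applies (1) with a parameter $c^t\in[0,1]$ and sets $\mathbf v_m^t=\|\mathbf r^t\|\,\mathbf n_m^t$.

## V. Convergence Analysis of DRAG and BR-DRAG

**Assumption 1.** Each $\nabla F_m$ is $L$-Lipschitz, and $f\ge f^*$.

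**Assumption 2.** Given the past, each honest stochastic gradient is unbiased and has variance at most $\sigma_L^2$. Moreover, $\|\nabla F_m-\nabla f\|\le\sigma_G$ for all $m$.

As in [1, App. B], Assumption 2 includes the root gradients, regarded as estimators of $\nabla f$. We abbreviate

$$h=\eta U,\qquad \ell=\eta UL,\qquad \delta_0=f(\boldsymbol\theta^0)-f^*,\qquad \mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol\theta^t)\|^2 .$$

The theorems of [1] contain unspecified positive constants $\gamma$ and $\chi$. We require them to be independent of $T$, since the bounds otherwise say nothing about convergence.

### A. Convergence Analysis of DRAG

For $\ell\le1/8$, [1, Thm. 1] asserts

$$\mathcal E_T\le\frac{\delta_0}{\gamma hT}+\frac Q\gamma, \tag{2}$$

where

$$Q=\frac{c(2\sigma_L^2+9\sigma_G^2)}U+\frac\ell2(\sigma_L^2+3U\sigma_G^2)+Q_0,\qquad Q_0=\frac{\ell^2}2(85c+5+15\ell)\Big(\frac{\sigma_L^2}U+6\sigma_G^2\Big).$$

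The computation in [1, App. A] ends with slightly different powers of $U$, namely with

$$Q'=\Big(2c+\frac\ell2\Big)\frac{\sigma_L^2}U+\Big(9c+\frac{3\ell}2\Big)\sigma_G^2+Q_0$$

in place of $Q$. Its condition on $\gamma$ forces $\gamma<(1-21c-3\ell)/2$. We recover both versions.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\ell\le1/8$. Put*

$$\kappa=\frac{4c+\ell}{1-\ell},\qquad \mu=\frac{\ell}{(1-\ell)^2},\qquad \gamma_0=1-\kappa-\frac\mu2 .$$

*If $\gamma_0>0$, then DRAG, with any reference directions, satisfies*

$$\mathcal E_T\le\frac{\delta_0}{\gamma_0hT}+\frac{\kappa+\mu}{2\gamma_0}\Big(\frac{\sigma_L^2}U+\sigma_G^2\Big). \tag{3}$$

*Consequently, (2) holds with $\gamma=\gamma_0/(2U)$, and its $Q'$ version holds with $\gamma=\gamma_0/2$.*

*Proof.* See Appendix A. ∎

For $\ell\le1/8$ we have $\gamma_0\ge1-\frac{32}7c-\frac{88}{49}\ell$. Thus $\gamma_0/2$ exceeds every $\gamma$ admitted in [1, App. A], and $\gamma_0\ge2/147$ whenever $c\le1/6$. Also $\gamma_0\to1-4c$ as $\ell\to0$. Example 1 shows that the threshold $c=1/4$ is exact.

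### B. Convergence Analysis of BR-DRAG

**Theorem 2.** *Let Assumption 1 hold, and let the root gradients satisfy Assumption 2. Suppose that $c^t\ge c_0>1/4$ in every round, and put*

$$a=\min\Big\{\frac13,\ 1-\frac1{4c_0}\Big\}.$$

*If $\ell\le a/3$, then for arbitrary uploads BR-DRAG satisfies*

$$\mathcal E_T\le\frac{6\delta_0}{ahT}+\frac{9\sigma_L^2}{a^2U}. \tag{4}$$

*If only $c^t\ge1/4$ is known, the same statement holds with $a=1/(4S)$, provided that each round has a selected worker with $x_m^t\ge0$.*

*Proof.* See Appendix B. ∎

Here $c^t$ may depend on the uploads of round $t$. To compare with [1], we recall its two further assumptions.

**Assumption 3.** There are $0<p<q$ such that $\rho_m^t=\|\mathbf r^t\|/\|\mathbf g_m^t\|\in[p,q]$ for all $m\in\mathcal B^t$.

**Assumption 4.** $\rho^t=\frac1S\sum_{m\in\mathcal B^t}x_m^t\rho_m^t\in[0,(1-w^t)q]$.

Let $x^t=\frac1S\sum_{m\in\mathcal A^t}x_m^t$ and $y^t=\frac1S\sum_{m\in\mathcal B^t}x_m^t$. Let $\tilde c=\max_tc^t$ and $\tilde w=\max_tw^t$. Under Assumptions 1–4, [1, Thm. 2] asserts

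$$\mathcal E_T\le\frac{\delta_0}{\chi hT}+\frac{2\eta\sigma_L^2}{\chi}\Big(\frac{(1+\tilde w)\tilde chL^2}2+\frac{hL^2q^2}{2(1-\tilde c)p}+H+1\Big) \tag{5}$$

in two cases. The conditions apply in every round, and we omit the index $t$.

- **Case (i).** Here $H=0$, and
$$c=\frac w{w-x}\in\Big[\frac12,1\Big],\qquad h\le\frac{(1-\tilde w)(1-\tilde c)p}{32+2L^2(p+2q^2)}. \tag{6}$$

- **Case (ii).** Here $H=\max_t\frac{|w(1-c)+cx|}{2ch(w-x)}$, and
$$h\le\frac{2c(1-c)(1-w)(1-w-y)p}{32p+cL^2(p^2+q^2)}, \tag{7}$$
$$(\rho^2-7w+8x-1)c^2+(15w+1)c\ge\frac{8w^2}{w-x}. \tag{8}$$

**Corollary 1.** *Under Assumptions 1–4, inequality (5) holds with*

$$\chi=\min\Big\{\frac a6,\ \frac{2a^2h(1+H)}9\Big\}$$

1. *throughout case (i), with $a=1/3$;*
2. *throughout case (ii) if $c^t\ge3/8$ and $q\ge3/4$, with $a=1/3$;*
3. *in case (ii) whenever $c^t\ge1/4$ and $\ell\le a/3$, with $a$ as in Theorem 2.*

*Proof.* See Appendix B. ∎

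In case (i), our $\chi$ is proportional to $\eta$ when $\eta$ is small. By contrast, [1] treats $\chi$ as bounded away from zero, and infers a rate $\mathcal O(1/\sqrt T)$ for $\eta\propto1/\sqrt T$ and fixed $U$. Example 2 refutes both the lower bound on $\chi$ and this rate. By (4), the rate does hold if $\ell$ is kept fixed and $U\ge\sqrt T$.

## VI. Counterexamples

All examples have $d=U=1$ and $S=M$. In one dimension, (1) reduces to

$$n_m^t=\hat r^t\ \text{ if }g_m^tr^t>0,\qquad n_m^t=(4c-1)\hat r^t\ \text{ if }g_m^tr^t<0. \tag{9}$$

Let $\varphi(\theta)=\sqrt{1+\theta^2}$. It is $1$-smooth, $|\varphi'|<1$, and $\varphi'(\theta)\to1$ as $\theta\to\infty$. Gradients are exact unless noise is specified. To make the losses non-convex, add $1-\cos\zeta$ to each of them, with a second coordinate $\zeta$ started at $0$. The trajectories do not change.

### A. Limits of DRAG

**Example 1: (2) fails for every $c\ge1/4$.** Take $M=1$, $f=\theta^2/2$, $\theta^0=0$, any $\eta\le1/8$, and independent standard Gaussian gradient noise $\xi^t$. By symmetry, consider the event $r^0>0$.

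While $r^t>0$, (9) gives $v^t\ge\max\{g^t,0\}$. Hence $r^t$ stays positive, $\theta^t$ is nondecreasing, and

$$\theta^{t+1}\ge(1-\eta)\theta^t-\eta\xi^t\ge-\eta\xi^t .$$

Since $\sup_t(-\xi^t)=\infty$, we get $|\theta^t|\to\infty$ almost surely. Fatou's lemma gives $\mathcal E_T\to\infty$, whereas the right side of (2) stays bounded.

### B. Limits of BR-DRAG

Assumptions 1 and 2 hold in the next three examples, because all losses are smooth with bounded derivatives and $f\ge0$.

**Example 2: case (i) forces $\chi=\mathcal O(\eta)$.** Three benign workers have losses $2\theta$, $2\theta$, and $-\theta$. Three attackers each have loss $2\varphi-\theta$, so $f=\varphi$. The root gradient is $\varphi'+\xi^t$, with independent $\xi^t=\pm20$ of equal probability. The attackers upload $r^t,-r^t,-r^t$, and $\theta^0=0$.

Then $w=1/2$ and $x=-1/6$, so (6) holds with $c=3/4$ for all small $\eta$. Assumption 3 holds with $[p,q]=[9,21]$. Assumption 4 holds because $\rho^t=\frac16\sum_{m\in\mathcal B^t}r^t/g_m^t=0$.

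By (9), $\Delta^t=\frac96r^t$ when $\xi^t=20$, and $\Delta^t=\frac{10}6r^t$ when $\xi^t=-20$. Therefore $|\Delta^t|\le35\eta$, and

$$\mathbb E_t\Delta^t=-\frac\eta{12}\big[9(\varphi'+20)+10(\varphi'-20)\big]=\frac\eta{12}(20-19\varphi')\ge\frac\eta{12}.$$

Chebyshev's inequality for the martingale part of $\theta^t$ gives $\Pr(\theta^t<\eta t/24)\le840^2/t$. Hence $\mathcal E_T\to1$ whenever $T\to\infty$ and $\eta T\to\infty$.

Fixing $\eta$ and letting $T\to\infty$ in (5) yields $\chi=\mathcal O(\eta)$. Taking $\eta\propto1/\sqrt T$ disproves the claimed rate.

This example also exposes an invalid step in [1, App. B]. That step bounds $\|\sum_{m\in\mathcal A^t}(1-\lambda_m^t)\hat{\mathbf g}_m^t\|$ by $|\sum_{m\in\mathcal A^t}(1-\lambda_m^t)|$. Here the two quantities are $2$ and $0$.

**Example 3: case (ii) fails for every $0<c<1/4$.** Choose $N$ with $(1-4c)(N+1)>2$, and let $0<\tau<1$. Three benign workers have losses $\tau\varphi$, $(4-\tau)\varphi$, and $-\varphi$. Each of $N$ attackers has loss $\varphi$ and uploads $-r^t$. Then $f=\varphi$ and $\sigma_L=0$. Start at $\theta^0=1$.

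Assumptions 3 and 4 hold with $[p,q]=[1/4,1/\tau]$ and $\rho=\frac1S\big(\frac1\tau+\frac1{4-\tau}-1\big)$. Since $x=-w$, condition (8) reads

$$\rho^2c^2+(15w+1)c(1-c)\ge4w, \tag{10}$$

which holds for small $\tau$. Since $1-w-y=2/S>0$, condition (7) holds for all small $\eta$.

By (9), $\Delta^t=\frac1S[2-(1-4c)(N+1)]\,r^t$ is a negative multiple of $r^t$. Thus $\theta^t$ increases and $\mathcal E_T\ge1/2$. The right side of (5) tends to $0$.

**Example 4: condition (7) permits too large a stepsize.** Let $c=1/2$, so that $\Delta^t=r^t$ by (9). Take $f=400\sqrt2\,\varphi$, $\eta=1/200$, and $\theta^0=1$. Two benign workers have losses $\pm K\theta$. One attacker has loss $3f$ and uploads $-r^t$. Then $\theta^t=(-1)^t$, so $\mathcal E_T$ is a positive constant. Since $\sigma_L=0$, (5) fails for large $T$.

Nevertheless, Assumptions 3 and 4 hold with $p=400/K$, $q=2p$, and $\rho=y=0$. Condition (10) reads $3/2\ge4/3$. The constant $L$ does not depend on $K$, so the right side of (7) tends to $1/144>\eta$ as $K\to\infty$.

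## VII. Conclusion and Future Work

DRAG descends because it changes each local update by at most $4c$ times its length. BR-DRAG descends because it aligns every upload with the trusted direction. These facts give short proofs, and the counterexamples show that $1/4$ is the exact threshold in both settings.

We have not determined the largest admissible stepsizes. In particular, we leave (2) undecided when $1/6<c<1/4$, $\ell\le1/8$, and $\gamma_0\le0$. Also, (4) does not improve on training with the root data alone, and it remains to find conditions under which benign workers provably help.

## Appendix A: Proof of Theorem 1

Both theorems use the smoothness inequality

$$f(\boldsymbol\theta^{t+1})-f(\boldsymbol\theta^t)\le\langle\mathbf G,\Delta^t\rangle+\frac L2\|\Delta^t\|^2,\qquad \mathbf G=\nabla f(\boldsymbol\theta^t), \tag{11}$$

and the following lemma. Put $\varepsilon=\ell/(1-\ell)$.

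**Lemma 1.** *Let $F$ be $L$-smooth, and let $\ell<1$. Under the noise conditions of Assumption 2, the displacement of $U$ SGD steps on $F$ from $\boldsymbol\theta^t$ equals $-h(\mathbf s+\mathbf b)$, where*

$$\mathbb E_t\mathbf s=\nabla F(\boldsymbol\theta^t),\qquad \|\mathbf s-\nabla F(\boldsymbol\theta^t)\|_t^2\le\frac{\sigma_L^2}U,\qquad \|\mathbf b\|_t\le\varepsilon\|\mathbf s\|_t .$$

*Proof.* Let $\boldsymbol\theta_0=\boldsymbol\theta^t,\dots,\boldsymbol\theta_U$ be the iterates and $\boldsymbol\xi_j$ the gradient noises. Then $\boldsymbol\theta_u-\boldsymbol\theta_0=-h(\mathbf s_u+\mathbf b_u)$, where

$$\mathbf s_u=\frac1U\sum_{j<u}\big(\nabla F(\boldsymbol\theta_0)+\boldsymbol\xi_j\big),\qquad \mathbf b_u=\frac1U\sum_{j<u}\big(\nabla F(\boldsymbol\theta_j)-\nabla F(\boldsymbol\theta_0)\big).$$

Take $\mathbf s=\mathbf s_U$ and $\mathbf b=\mathbf b_U$. The noises are martingale differences, hence centered and orthogonal. This gives the first two claims, and also $\|\mathbf s_u\|_t\le\|\mathbf s\|_t$.

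The number $B=\max_{u\le U}\|\mathbf b_u\|_t$ is finite by induction on $u$. Smoothness and the triangle inequality give $B\le\ell(\|\mathbf s\|_t+B)$, so $B\le\varepsilon\|\mathbf s\|_t$. ∎

*Proof of (3).* Draw $m$ uniformly from $\mathcal S^t$, so that it is uniform over all workers, and drop the indices. Then $\mathbb E_t\Delta=\mathbb E_t\mathbf v$ and $\|\Delta\|_t\le\|\mathbf v\|_t$.

Put $\nu^2=\sigma_L^2/U+\sigma_G^2$. Applying Lemma 1 to each worker and averaging gives $\mathbf g=-h(\mathbf s+\mathbf b)$ with

$$\mathbb E_t\mathbf s=\mathbf G,\qquad R^2:=\|\mathbf s\|_t^2\le\|\mathbf G\|^2+\nu^2,\qquad \|\mathbf b\|_t\le\varepsilon R,\qquad \|\mathbf g\|_t\le\frac{hR}{1-\ell}.$$

Since $\gamma_0>0$, we have $0\le\lambda\le2c<1$. By (1), $\|\mathbf v\|\le\|\mathbf g\|$ and $\|\mathbf v-\mathbf g\|\le4c\|\mathbf g\|$, whatever $\mathbf r$ is. Hence

$$\|\mathbb E_t\Delta+h\mathbf G\|\le h\varepsilon R+4c\|\mathbf g\|_t\le h\kappa R,\qquad L\|\Delta\|_t^2\le h\mu R^2 .$$

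Insert these into (11), and use $\|\mathbf G\|R\le(\|\mathbf G\|^2+R^2)/2$:

$$\mathbb E_tf(\boldsymbol\theta^{t+1})-f(\boldsymbol\theta^t)\le h\Big(-\|\mathbf G\|^2+\kappa\|\mathbf G\|R+\frac\mu2R^2\Big)\le-\gamma_0h\|\mathbf G\|^2+\frac{\kappa+\mu}2h\nu^2 .$$

Taking expectations and summing over $t<T$ proves (3). ∎

*Deduction of (2).* For $\ell\le1/8$ we have $(1-\ell)^{-2}\le1+3\ell$, so $(\kappa+\mu)/2\le4c+\ell+3\ell^2$. Comparing terms gives

$$(4c+\ell+3\ell^2)\nu^2\le2Q'\le2UQ .$$

Both versions of (2) now follow from (3). ∎

## Appendix B: Proof of Theorem 2

*Step 1: alignment.* Drop the index $t$. We claim that, for all uploads,

$$\langle\Delta,\mathbf r\rangle\ge a\max\{\|\mathbf r\|^2,\|\Delta\|^2\}. \tag{12}$$

For one worker, put $z=1-x_m\in[0,2]$, so that $\lambda=cz$. By (1),

$$\langle\mathbf n,\hat{\mathbf r}\rangle=1-z+cz^2\ge1-\frac1{4c}\ge a. \tag{13}$$

If $\lambda\le1$, then $\|\mathbf n\|\le1$ by convexity. If $\lambda>1$, then $u=(\lambda-1)z\in[0,2]$, and

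$$\|\mathbf n\|^2=1+2\lambda u\le1+4u\le3(1+u)=3\langle\mathbf n,\hat{\mathbf r}\rangle .$$

In both cases, $\langle\mathbf n,\hat{\mathbf r}\rangle\ge a\max\{1,\|\mathbf n\|^2\}$. Multiplying by $\|\mathbf r\|^2$, averaging over $\mathcal S^t$, and using convexity of $\|\cdot\|^2$ gives (12).

For the last sentence of the theorem, rounds with $c\ge1/2$ are already covered, since $1/(4S)<1/3$. If $1/4\le c\le1/2$, then $\|\Delta\|\le\|\mathbf r\|$. Each inner product in (13) is then at least $(1+x_m)^2/4\ge0$, and one of them is at least $1/4$. So (12) holds with $a=1/(4S)$.

*Step 2: descent.* Put $\mathbf e=\mathbf r+h\mathbf G$. By (11), (12), and $\ell\le a/3$,

$$\begin{aligned}
h\big(f(\boldsymbol\theta^{t+1})-f(\boldsymbol\theta^t)\big)&\le-\langle\mathbf r,\Delta\rangle+\langle\mathbf e,\Delta\rangle+\frac\ell2\|\Delta\|^2\\
&\le-\frac a2\|\mathbf r\|^2-\frac a3\|\Delta\|^2+\|\mathbf e\|\|\Delta\|\\
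&\le-\frac a2\|\mathbf r\|^2+\frac3{4a}\|\mathbf e\|^2 .
\end{aligned}$$

The last line involves only the server's own SGD run. Apply Lemma 1 to that run, and put $R=\|\mathbf s\|_t\ge\|\mathbf G\|$. Since $\varepsilon\le3a/8\le1/8$,

$$\|\mathbf r\|_t\ge\frac78hR,\qquad \|\mathbf e\|_t^2\le2h^2\Big(\frac{\sigma_L^2}U+\frac{9a^2}{64}R^2\Big).$$

Therefore

$$\mathbb E_tf(\boldsymbol\theta^{t+1})-f(\boldsymbol\theta^t)\le-\frac{49-27}{128}\,ahR^2+\frac{3h\sigma_L^2}{2aU}\le-\frac{ah}6\|\mathbf G\|^2+\frac{3h\sigma_L^2}{2aU}.$$

Taking expectations and summing over $t<T$ proves (4). ∎

*Proof of Corollary 1.* The choice of $\chi$ gives $1/\chi\ge6/a$ and $2\eta(1+H)/\chi\ge9/(a^2U)$. Thus (4) implies (5), and only the hypotheses of Theorem 2 need checking. For $c^t\ge3/8$ we have $a=1/3$, so the stepsize requirement is $\ell\le1/9$.

1. By (6), $\tilde c\ge1/2$, $q\ge p$, and the AM–GM inequality,
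$$\ell\le\frac{pL/2}{32+4p^2L^2}\le\frac1{32\sqrt2}<\frac19 .$$

2. By (7), $1-w-y\le2$, $p^2+q^2\ge2pq$, and the AM–GM inequality,
$$\ell\le\frac{4c(1-c)L}{32+2cqL^2}\le\frac{\sqrt c\,(1-c)}{4\sqrt q}\le\frac1{6\sqrt{3q}}\le\frac19 .$$

3. Condition (7) forces $w^t<1$, so $\mathcal B^t$ is nonempty. Since $\rho^t\ge0$ and every $\rho_m^t>0$, some benign worker has $x_m^t\ge0$. ∎
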